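\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Subset Entropy Power Inequalities for Monotone Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rioul's transport proof of the entropy power inequality still works when the sum of $m$ independent variables is replaced by a smooth increasing function of them. We determine how much of the Artstein--Ball--Barthe--Naor and Madiman--Barron refinements remains true for monotone functions. For real variables and subsets of size $k$, $2\le k<m$, their constant $1+(m-k)/k$ always fails, and the best constant is $1+\Theta\bigl(r\log^2(2+1/r)\bigr)$ with $r=(m-k)/k^2$. For triangular monotone maps in dimension $n$, the same estimate holds for the $n$th power of the best constant. For disjoint blocks of $k$ real variables, the entropy power inequality holds with a factor $1/k$, which is optimal when the number of blocks is unrestricted.
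\end{abstract}

\section{Introduction}

Let $S$ be a function of independent random vectors $X_1,\dots,X_m\in\R^n$, with values in $\R^n$. For $A\subset\{1,\dots,m\}$ write $X_A=(X_i)_{i\in A}$ and
\[
N=e^{\frac2n h(S)},\qquad N_A=e^{\frac2n h(S|X_{A^c})},\qquad \bar N_k=\binom mk^{-1}\sum_{|A|=k}N_A .
\]
When $S=X_1+\dots+X_m$, the number $N_A$ is the entropy power of $\sum_{i\in A}X_i$. The entropy power inequality (EPI) of Shannon and Stam~\cite{Shannon,Stam} is then the case $k=1$ of
\begin{equation}\label{mb}
N\ge \frac mk\,\bar N_k .
\end{equation}
For real summands with densities and finite variances, the case $k=m-1$ is due to Artstein, Ball, Barthe and Naor~\cite{ABBN}. It shows that entropy increases along the central limit theorem. Madiman and Barron~\cite{MB} obtained all values of $k$. Both papers work with Fisher information.

Rioul~\cite{Rioul} proved the EPI by a change of variables, and it is natural to ask how much of~\eqref{mb} is within reach of his argument. That argument uses only one property of addition. Call a Borel map $F:(\R^n)^m\to\R^n$ \emph{monotone} if its $j$th component depends only on the first $j$ coordinates of each argument, and is nondecreasing in the $j$th coordinate of each argument. For $n=1$ this means nondecreasing in each variable.

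Indeed, let $S=F(X_1,\dots,X_m)$, and write each $X_i$ as the image of a standard Gaussian $X_i^*$ under the Kn\"othe map. Suppose that the entropies are finite and that the maps are smooth, so that $S$ has a triangular Jacobian matrix $\mathbf J_i$ with respect to $X_i^*$, and suppose that its diagonal is positive. Take weights $\lambda_i>0$ of sum one, and condition on the Gaussian components orthogonal to $\sum\sqrt{\lambda_i}X_i^*$. The two steps of~\cite{Rioul} become
\[
h(S)\ \ge\ h(X_1^*)+\E\log\det\sum_i\sqrt{\lambda_i}\,\mathbf J_i\ \ge\ \sum_i\lambda_i\Bigl(h(S|X_{\{i\}^c})-\frac n2\log\lambda_i\Bigr).
\]
With $\lambda_i$ proportional to $N_{\{i\}}$, this is $N\ge m\bar N_1$.

Accordingly, let $K_n(m,k)$ be the largest constant such that
\[
N\ge K_n(m,k)\,\bar N_k
\]
for all independent $X_i$ and all monotone $F$ for which $S=F(X)$ has a density of finite entropy. No other regularity is assumed. We define $h(S|X_B)=h(S)-I(S;X_B)\in[-\infty,\infty)$, so that
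\begin{equation}\label{ratio}
N_A/N=e^{-\frac2n I(S;X_{A^c})}.
\end{equation}
Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Throughout,
\[
r=\frac{m-k}{k^2},\qquad \ell=\log\Bigl(2+\frac1r\Bigr).
\]

\begin{theorem}[Subsets]\label{subsets}
For all $n\ge1$ and $2\le k<m$,
\begin{equation}\label{main}
1+c\,r\ell^2\ \le\ K_n(m,k)^n\ \le\ 1+C\,r\ell^2 .
\end{equation}
Moreover, $(1+r)^{1/n}\le K_n(m,k)<m/k$.
\end{theorem}

For $n=1$, the gain $1/(m-1)$ of~\cite{ABBN} thus drops to the order $(\log m)^2/m^2$. For $k=m/2$ the factor $2$ drops to $1+\Theta((\log m)^2/m)$. The constant has order $m/k^2$ when $k\le\sqrt m$, and it tends to $1$ exactly when $k/\sqrt m\to\infty$. For disjoint subsets the loss can be found exactly.

\begin{theorem}[Blocks]\label{blocks}
Let $n=1$, let the $X_i$ be independent, and let $S=F(X)$ have finite entropy, with $F$ monotone. For disjoint nonempty sets $A_1,\dots,A_q$,
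\begin{equation}\label{block}
N\ \ge\ \sum_{j=1}^q\frac{N_{A_j}}{|A_j|}.
\end{equation}
For every $k\ge1$ and $\varepsilon>0$ there are an integer $q$, disjoint blocks $A_1,\dots,A_q$ of size $k$, and a convex monotone function of standard Gaussians such that $\sum_jN_{A_j}\ge(k-\varepsilon)N$.
\end{theorem}

Hence any proof of~\eqref{mb} for $2\le k<m$ must use more about addition than its monotonicity. This does not exclude transport proofs that make further use of linearity.

The closest earlier work is of two kinds:
\begin{itemize}
\item The method of~\cite{Rioul} has been applied to R\'enyi entropies~\cite{RioulRenyi}, to general linear maps~\cite{Courtade} and to stability~\cite{CFP}. Other recent extensions concern dependent summands~\cite{MMR} and coordinatewise injective functions of discrete variables~\cite{Injective}. The constants $K_n(m,k)$ do not seem to have been studied.
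\item The scales $(\log m)^2/m$ and $\sqrt m$ are known in the noise sensitivity of monotone Boolean functions, from Kahn, Kalai and Linial~\cite{KKL}, Talagrand~\cite{TalSets}, and Mossel and O'Donnell~\cite{MO}. Our logarithmic lower bound comes from that theory. Its examples do not give our upper bounds directly. A monotone Boolean formula read with $\max$ and $\min$ returns one of its inputs, and revealing a variable that is returned with positive probability gives infinite information.
\end{itemize}

In this paper the lower bounds are obtained by transporting both the inputs and the output to Gaussians. The matching examples are maxima of affine functions drawn from a Poisson process. The main step, Lemma~\ref{key}, bounds the entropy that remains once the process is known.

\section{From Monotone to Gaussian}

We write $\one=(1,\dots,1)$, and set $h=-\infty$ for a law without a density.

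\begin{lemma}\label{cov}
Let $Z\sim\mathcal N(0,\mathbf I_k)$ and $U=g(Z)$, where $g:\R^k\to[-\infty,\infty]$ is nondecreasing in each variable and $\E U^2<\infty$. Then
\[
e^{h(U)}\le\sqrt{2\pi e}\;\E\{U\langle\one,Z\rangle\}.
\]
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,1)$, and let $\Phi$ be nondecreasing with $\Phi(G)$ distributed as $U$. Fix $t$, put $E=\{g>t\}$, and define $\tau$ by $\P(G>\tau)=\P(Z\in E)$. By monotonicity, the Euclidean $\varepsilon$-neighborhood of $E$ lies in $E-\varepsilon\one$. The Gaussian isoperimetric inequality~\cite{Borell} gives this neighborhood a measure of at least $\P(G>\tau-\varepsilon)$. Therefore
\[
\E\bigl\{1_E(Z)\,e^{\varepsilon\langle\one,Z\rangle-k\varepsilon^2/2}\bigr\}=\P(Z+\varepsilon\one\in E)\ge\P(G+\varepsilon>\tau),
\]
with equality at $\varepsilon=0$. Differentiating there,
\[
\E\{1_{U>t}\langle\one,Z\rangle\}\ge\E\{1_{\Phi(G)>t}\,G\}.
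\]
Integration in $t$, using $u=\int(1_{u>t}-1_{0>t})\,dt$, yields $\E\{U\langle\one,Z\rangle\}\ge\kappa$, where $\kappa=\E\{G\Phi(G)\}\ge0$.

We may now assume that $U$ has a density, so that $\kappa>0$. Talagrand's inequality~\cite{TalTransport} states that $\E(\lambda\Phi(G)-G)^2\le2D(\lambda U\|G)$ for $\lambda>0$. After expansion it reads
\[
h(U)\le\lambda\kappa-\log\lambda+\tfrac12\log(2\pi/e).
\]
Take $\lambda=1/\kappa$.
\end{proof}

Now let $n=1$. We may write $X_i=\Phi_i(X_i^*)$ with $\Phi_i$ nondecreasing and $X_i^*$ independent standard Gaussians. Since $S$ has no atoms, there is a nondecreasing $\Psi$ such that $S^*=\Psi(S)$ is standard Gaussian and determines $S$ almost surely. Then $S^*$ is a monotone function of $X^*$. Moreover $I(S;X_B)=I(S^*;X_B^*)$, because $S$ and $X_B^*$ are independent given $X_B$. Put $\rho_i=\E\{S^*X_i^*\}$. By Bessel's inequality, $|\rho|^2=\sum\rho_i^2\le1$.

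\begin{lemma}\label{cert}
For every nonempty $A$, with $B=A^c$,
\[
e^{-2I(S;X_B)}\le\Bigl(\sum_{i\in A}\rho_i\Bigr)^2
\qquad\text{and}\qquad
e^{-2I(S;X_B)}\le1-\sum_{i\in B}\rho_i^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $e^{2h(S^*|X_B^*)}/2\pi e$. For the first bound, apply Lemma~\ref{cov} conditionally on $X_B^*$, take logarithms, and average by Jensen's inequality. For the second, note that $h(S^*|X_B^*)\le h(S^*-\sum_{i\in B}\rho_iX_i^*)$ and that the last variable has variance $1-\sum_{i\in B}\rho_i^2$.
\end{proof}

This use of Bessel's inequality parallels the variance lower bounds for disordered systems in~\cite{WA,NP}.

\section{Proof of the Lower Bounds}

First let $n=1$. By~\eqref{ratio}, Lemma~\ref{cert} and the Cauchy--Schwarz inequality,
\begin{equation}\label{chain}
\sum_j\frac{N_{A_j}}{|A_j|\,N}\le\sum_j\sum_{i\in A_j}\rho_i^2\le1,
\end{equation}
which is~\eqref{block}.

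Let $\eta$ be the average of $e^{-2I(S;X_{A^c})}$ over $|A|=k$, so that $\eta=\bar N_k/N$. Averaging the two bounds of Lemma~\ref{cert} gives $\eta\le\frac{k^2}m|\rho|^2$ and $1-\eta\ge\frac{m-k}m|\rho|^2$. Hence $1-\eta\ge r\eta$, that is,
\begin{equation}\label{plain}
1/\eta\ge1+r .
\end{equation}
The logarithmic factor can be read off a single level set, by the following lemma. It is proved in Appendix~\ref{appA}.

\begin{lemma}\label{bool}
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Let $f=f(U)\in\{-1,1\}$ be nondecreasing in each variable, with $\E f=0$. Let $\sigma$ be the average of $\E\{\E(f|U_B)^2\}$ over $|B|=m-k$. There is an absolute $r_0\in(0,1/2)$ such that $\sigma\ge c\,r\log^2(1/r)$ whenever $r\le r_0$.
\end{lemma}

Apply it to the sign $f$ of $S^*$, where $U_i$ is the image of $X_i^*$ under the Gaussian distribution function. Pinsker's inequality and data processing give
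\[
\E\{\E(f|U_B)^2\}\le\min\{1,2I(S;X_B)\}\le2\bigl(1-e^{-2I(S;X_B)}\bigr).
\]
Thus $1/\eta-1\ge1-\eta\ge\sigma/2$. Using this for $r\le r_0$ and~\eqref{plain} for $r>r_0$, we obtain
\begin{equation}\label{withlog}
1/\eta\ge1+c\,r\ell^2 .
\end{equation}

As statements about mutual information, \eqref{plain} and~\eqref{withlog} did not require $h(S)$ to be finite. For general $n$ they therefore apply to the first coordinate $S_1$ of $S$, which is a monotone function of the first coordinates of the $X_i$. By data processing and the concavity of $t\mapsto t^{1/n}$, we have $\bar N_k/N\le\eta^{1/n}$, where $\eta$ is computed for $S_1$. Both lower bounds of Theorem~\ref{subsets} follow.

\section{From Poisson to Gumbel}

Let $V$ be a bounded random vector in $[0,\infty)^m$ with law $\mu$, and put $\Lambda(x)=\log\E e^{\langle V,x\rangle}$. Let $\Pi=\{(\xi_j,v_j)\}$ be a Poisson process on $\R\times[0,\infty)^m$ with intensity $e^{-\xi}\,d\xi\,\mu(dv)$. Define
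\[
F_\Pi(x)=\max_j\,\bigl(\xi_j+\langle v_j,x\rangle\bigr).
\]
Almost surely only finitely many $\xi_j$ exceed any given level. Thus $F_\Pi$ is convex and monotone, with finitely many affine pieces on each bounded set. This is a max-stable process in de Haan's representation~\cite{deHaan}. It plays the role that random disjunctions play in~\cite{TalSets,MO}.

Let $\Gamma$ be a Gumbel variable, $\P(\Gamma\le s)=\exp(-e^{-s})$, independent of everything else. Its variance is $\pi^2/6$. Let $X\in\R^m$ be independent of $\Pi$, with independent square-integrable coordinates. Write $\Pi_A$ for the Poisson process built from $V_A$ in place of $V$, and put
\[
h_A=h\bigl(F_{\Pi_A}(X_A)\,\big|\,\Pi_A\bigr).
\]

\begin{lemma}\label{poisson}
Let $S=F_\Pi(X)$ and $B=A^c$. Suppose that $V_A$ and $V_B$ are independent and that $h_A>-\infty$. Then $F_\Pi(X)$ has finite entropy for almost every realization of $\Pi$, and
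\[
I(S;X_B|\Pi)\le h\bigl(\Gamma+\Lambda(X)\bigr)-h_A .
\]
\end{lemma}

\begin{proof}
The set $\{\xi+\langle v,x\rangle>s\}$ has intensity $e^{\Lambda(x)-s}$. Hence $S$ is distributed as $\Gamma+\Lambda(X)$, which has finite variance and finite entropy. Put $\Lambda_B(x_B)=\log\E e^{\langle V_B,x_B\rangle}$. For fixed $x_B$, the map
\[
(\xi,v)\mapsto\bigl(\xi+\langle v_B,x_B\rangle-\Lambda_B(x_B),\,v_A\bigr)
\]
carries the intensity of $\Pi$ to that of $\Pi_A$. So the random function $F_\Pi(\cdot,x_B)-\Lambda_B(x_B)$ is distributed as $F_{\Pi_A}$, and $h(S|X_B,\Pi)=h_A$. Therefore
\[
I(S;\Pi)+I(S;X_B|\Pi)=h(S)-h_A<\infty,
\]
which gives both claims.
\end{proof}

The next lemma says that sparse slopes are enough for the inputs to reproduce nearly all of the Gumbel entropy. It is proved in Appendix~\ref{appB}.

\begin{lemma}\label{key}
Let the $X_i$ be uniform on $[0,1]$, and let the $V_i$ be independent with $\P(V_i\le t)=t^p$ for $0\le t\le1$. If $|A|=k$ and $2/k\le p\le10^{-3}$, then
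\[
h_A\ge h(\Gamma)-18\,e^{-kp/2000}.
\]
\end{lemma}

\section{Proof of the Upper Bounds}

\subsection{Blocks}

Let $m=qk$ and let $X$ be standard Gaussian. Let the $q$ blocks of $V$ be independent, each equal to $\beta>0$ times a uniformly chosen basis vector of $\R^k$. We let $\beta\to0$ with $q=\lceil\beta^{-3}\rceil$.

For a block $A$ we have $F_{\Pi_A}(X_A)=\max_{i\in A}(g_i+\beta X_i)$, where the $g_i$ are i.i.d.\ with a continuous law. Let $J$ be the maximizing index and $\phi$ the standard Gaussian density. Given $g$ and $J=i$, the density of $X_i$ is at most $\phi/\P(J=i|g)$. Thus
\[
h_A\ge\log\beta+h(X_J|g,J)\ge\log\beta-\E\log\phi(X_J)-H(J|g).
\]
Almost surely $J=\arg\max g_i$ for all small $\beta$. By dominated convergence, $H(J|g)\to0$ and $\E X_J^2\to1$. Hence $h_A\ge\frac12\log(2\pi e\beta^2)-o(1)$.

The variable $\Lambda(X)$ is a sum of $q$ independent copies of $\log\bigl(\frac1k\sum_{i\in A}e^{\beta X_i}\bigr)$. After division by $\beta$, this expression is dominated by $\max_{i\in A}|X_i|$ and tends to $\frac1k\sum_{i\in A}X_i$. Since $q\beta^2\to\infty$,
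\[
\Var\bigl(\Gamma+\Lambda(X)\bigr)=(1+o(1))\,q\beta^2/k .
\]
By Lemma~\ref{poisson} and the Gaussian bound on entropy, some realization of $\Pi$ satisfies
\[
\frac1q\sum_jI(S;X_{A_j^c})\le\frac12\log\frac qk+o(1).
\]
Now~\eqref{ratio} and Jensen's inequality give $\sum_jN_{A_j}\ge(k-o(1))N$. This proves Theorem~\ref{blocks}.

\subsection{Subsets in One Dimension}

Let $\bar I_k$ be the average of $I(S;X_{A^c})$ over $|A|=k$. By~\eqref{ratio} and Jensen's inequality, every example in dimension $n$ satisfies
\begin{equation}\label{geo}
K_n(m,k)^n\le e^{2\bar I_k}.
\end{equation}
For $n=1$ and each $1\le k<m$, we construct an example with
\begin{equation}\label{goal}
e^{2\bar I_k}\le1+C\,r\ell^2 .
\end{equation}

Suppose first that $k\le m/2$, and put $p=2000\,\ell/k$. Then $kp\ge2$. Since $1/r\le k$, we also have $p\le10^{-3}$ as soon as $k$ exceeds an absolute constant $k_0$. For $k\le k_0$ the sum of standard Gaussians satisfies~\eqref{goal}, because it has $e^{2\bar I_k}=m/k=1+kr$.

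For $k>k_0$ take $X$ and $V$ as in Lemma~\ref{key}. Since $\E V_i\le p$ and $e^y\le1+2y$ on $[0,1]$, the variable $L=\Lambda(X)$ is a sum of $m$ independent terms in $[0,2p]$. Bound the entropy of $\Gamma+L$ by its cross-entropy relative to the law of $\Gamma-\log\E e^{-L}$, and apply Hoeffding's lemma:
\[
h(\Gamma+L)\le h(\Gamma)+\log\E e^{-(L-\E L)}\le h(\Gamma)+mp^2/2 .
\]
We also have $h(\Gamma+L)\le\frac12\log\bigl(2\pi e(\pi^2/6+mp^2)\bigr)$. The first bound for $mp^2\le1$ and the second for $mp^2>1$ show that
\[
e^{2h(\Gamma+L)-2h(\Gamma)}\le1+Cmp^2\le1+Cr\ell^2,
\]
where we used $m/k^2\le2r$. By Lemmas~\ref{poisson} and~\ref{key}, some realization of $\Pi$ has
\[
e^{2\bar I_k}\le(1+Cr\ell^2)\exp(36e^{-\ell}).
\]
As $e^{-\ell}\le\min\{r,1\}$ and $\ell\ge\log2$, this gives~\eqref{goal}.

For $k>m/2$, use the example just built for $k'=\lfloor m/2\rfloor$. It has $\bar I_{k'}\le C(\log m)^2/m$. By independence, for $i\notin B$,
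\[
I(S;X_{B\cup\{i\}})-I(S;X_B)=I(X_i;S,X_B),
\]
and the right side increases with $B$. Hence $j\mapsto\bar I_{m-j}$ is convex (Han's argument~\cite{Han}), and it vanishes at $j=0$. It follows that
\[
\bar I_k\le\frac{m-k}{m-k'}\,\bar I_{k'}\le C\,\frac{(m-k)(\log m)^2}{m^2}.
\]
The right side is bounded. It is also at most $Cr\ell^2$, because $r\ge(m-k)/m^2$ and $1/r>m/2$. So~\eqref{goal} holds again.

In all these examples the inputs have densities. On their support, the function has finitely many affine pieces, and all its slopes have positive coordinates.

\subsection{Subsets in Several Dimensions}\label{several}

Let $n\ge2$ and $k\ge2$. Write $X_i=(X_{i,1},X_i')$. Take the $X_{i,1}$ and $S_1$ from one of the examples above, and let the $X_i'$ be standard Gaussians in $\R^{n-1}$, independent of each other and of the rest. Since $k\ge2$, we can choose $\alpha\in\R^m$ such that $\alpha_A$ and $v_A$ are linearly independent for every $k$-set $A$ and each of the finitely many slopes $v$. Then $Y=\sum\alpha_iX_{i,1}$ has a conditional density given $(S_1,X_B)$, where $B=A^c$.

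For a smooth $1$-periodic curve $\zeta:\R\to\R^{n-1}$ and $t>0$, set
\[
S=(S_1,S'),\qquad S'=X_1'+\dots+X_m'+\zeta(tY).
\]
This map is monotone, $h(S)$ is finite, and
\[
I(S;X_B)\le I(S_1;X_B)+h(S')-h(S'|S_1,X_B).
\]
By the Riemann--Lebesgue lemma, the conditional law of $tY$ modulo $1$ tends weakly to the uniform law as $t\to\infty$. For laws on a fixed compact set, the entropy after convolution with a fixed Gaussian is bounded and weakly continuous, by dominated convergence. Therefore $h(S')-h(S'|S_1,X_B)$ tends to
\begin{equation}\label{extra}
h\bigl(\zeta(U)+\sqrt m\,G\bigr)-h\bigl(\zeta(U)+\sqrt k\,G\bigr),
\end{equation}
where $U$ is uniform on $[0,1]$ and $G$ is an independent standard Gaussian in $\R^{n-1}$.

Let $Q$ be uniform on $[0,R]^{n-1}$. The law of $\zeta(U)$ can be made weakly close to that of $Q$, by letting $\zeta$ stay in the cube and spend nearly all its time, evenly, at the points of a fine grid. Also
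\[
h(Q+\sqrt m\,G)-h(Q+\sqrt k\,G)\le h(Q+\sqrt m\,G)-h(Q)\to0\qquad(R\to\infty),
\]
by scaling and the continuity of entropy under a vanishing Gaussian perturbation~\cite[Eq.~(3)]{Rioul}. So~\eqref{extra} can be made arbitrarily small, and $\bar I_k$ arbitrarily close to its value in the one-dimensional example. Together with~\eqref{geo} and~\eqref{goal}, this proves~\eqref{main}.

\section{The Case of Equality}

Equality in~\eqref{block} forces $|\rho|=1$ in~\eqref{chain}, hence $S^*=\sum\rho_iX_i^*$ almost surely. For such an $S^*$ we have $N_A/N=\sum_{i\in A}\rho_i^2$. Thus equality holds exactly when $S^*$ is a linear combination of those $X_i^*$ for which $\{i\}$ is a block. In particular, for blocks of size $k\ge2$ the optimal factor $1/k$ is never attained.

It remains to exclude the equality $K_n(m,k)=m/k$ for $2\le k<m$. For $n\ge2$, the construction of Section~\ref{several}, started from the Gaussian sum, gives $K_n(m,k)\le(m/k)^{1/n}$. For $n=1$, a small analytic perturbation of the sum is enough. Let $X$ be standard Gaussian and
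\[
S=\sum_iX_i+\varepsilon g(X),\qquad g(x)=\prod_{i<j}\sin(x_i-x_j),\qquad \omega=\E g(X)^2>0 .
\]
The function $g$ changes sign under every transposition of the coordinates. It is therefore centered and orthogonal to $\sum_{i\in A}X_i$ whenever $|A|\ge2$. In particular $N\le2\pi e(m+\varepsilon^2\omega)$.

Fix a $k$-set $A$ and let $B=A^c$. Write $X_A=(T/k)\one+W$, where $T=\sum_{i\in A}X_i$ has density $\phi_k$ and is independent of $(W,X_B)$. Regard $g$ as a function of $(T,W,X_B)$. For small $\varepsilon$ the map $t\mapsto t+\varepsilon g$ is a diffeomorphism. Its inverse is $y-\varepsilon g+O(\varepsilon^2)$, with derivative $1-\varepsilon\partial_tg+O(\varepsilon^2)$, where $g$ is evaluated at $(y,W,X_B)$. Given $(W,X_B)$, the density of $T+\varepsilon g$ is thus
\[
\phi_k(y)\Bigl[1+\varepsilon\Bigl(\frac{yg}k-\partial_tg\Bigr)+O\bigl(\varepsilon^2e^{|y|}\bigr)\Bigr],
\]
with an implied constant depending only on $m$.

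A transposition inside $A$ preserves the law of $W$ and reverses the sign of the first-order term. That term therefore disappears on averaging over $W$. So the density given $X_B$ has $\chi^2$-divergence $O(\varepsilon^4)$ from $\phi_k$, and hence relative entropy $O(\varepsilon^4)$. It follows that
\[
h(S|X_B)=-\E\log\phi_k(T+\varepsilon g)+O(\varepsilon^4)=\frac12\log(2\pi ek)+\frac{\varepsilon^2\omega}{2k}+O(\varepsilon^4).
\]
For small $\varepsilon>0$ we conclude that
\[
K_1(m,k)\le\frac{m+\varepsilon^2\omega}{k+\varepsilon^2\omega+O(\varepsilon^4)}<\frac mk ,
\]
and Theorem~\ref{subsets} is proved.\hfill\qedsymbol

\appendices

\section{Proof of Lemma~\ref{bool}}\label{appA}

Since $r\ge1/m^2$, taking $r_0$ small lets us assume that $m$ is large. Let $f=\sum_Tf_T$ be the Hoeffding decomposition~\cite[\S8.3]{OD}. Put $w_T=\E f_T^2$, so that $\sum_Tw_T=1$, and $W=\sum_iw_{\{i\}}$. For a uniformly random $k$-set $A$,
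\begin{equation}\label{spec}
\sigma=\sum_Tw_T\,\P(T\cap A=\emptyset)\ \ge\ \frac{m-k}m\,W .
\end{equation}
As a function of $U_i$, $f$ passes from $-1$ to $1$ at a threshold $\tau_i\in[0,1]$ that depends on the other variables. Let $H$ be the binary entropy function. Integrating first in $U_i$ gives $2\,\E H(\tau_i)=-\E\{fH'(U_i)\}$. The variable $H'(U_i)$ is centered, with variance $\pi^2/3<4$. Therefore
\begin{equation}\label{thr}
\E H(\tau_i)\le\sqrt{w_{\{i\}}}.
\end{equation}
This bound does not use $\E f=0$.

\emph{Case $k\le m/2$.} Here $W\le2\sigma$ by~\eqref{spec}. Since $H(\tau)\ge2\tau(1-\tau)$,
\[
\sum_T|T|\,w_T=\sum_i\E\Var(f|U_{\{i\}^c})=\sum_i4\,\E\{\tau_i(1-\tau_i)\}\le2\sqrt{mW}\le3\sqrt{m\sigma}.
\]
Also
\[
\P(T\cap A=\emptyset)=\prod_{j=0}^{k-1}\Bigl(1-\frac{|T|}{m-j}\Bigr)_+\ge\Bigl(1-\frac{2|T|}m\Bigr)_+^k ,
\]
and the right side is convex in $|T|$. For $m\ge144$, Jensen's inequality in~\eqref{spec} gives
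\[
\sigma\ge\bigl(1-6\sqrt{\sigma/m}\bigr)^k\ge e^{-12k\sqrt{\sigma/m}}\ge e^{-12\sqrt{\sigma/r}}.
\]
Thus either $\sigma\ge\sqrt r$ or $24\sqrt{\sigma/r}\ge\log(1/r)$. Each alternative implies the claim.

\emph{Case $k>m/2$.} We pass to binary digits, following~\cite{BKKKL,Keller}. For a $\pm1$-valued function of finitely many independent fair bits, the influence of a bit is the probability that flipping it changes the value. The Kahn--Kalai--Linial theorem~\cite{KKL},~\cite[\S9.6]{OD} states that if all influences are at most $\delta$, then their sum is at least $c\Var(f)\log(1/\delta)$.

Suppose first that $f$ is monotone, not necessarily centered, and depends on finitely many digits. Put $\bar\tau_i=\min\{\tau_i,1-\tau_i\}$. Flipping the $l$th digit of $U_i$ moves it by $2^{-l}$ and preserves its law. Given the other variables, the flip therefore changes $f$ with probability at most $2\min\{2^{-l},\bar\tau_i\}$. The sum over $l$ is at most
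\[
2\bar\tau_i\bigl(2+\log_2(1/\bar\tau_i)\bigr)\le10H(\tau_i).
\]
By~\eqref{thr}, the digits of $U_i$ have total influence at most $10\sqrt{w_{\{i\}}}$. Hence
\[
10\sqrt{mW}\ge c\Var(f)\log\frac1{10\sqrt W}.
\]
This extends to our $f$ by rounding each $U_i$ to the midpoint of its dyadic interval and passing to the limit, since a monotone function is continuous almost everywhere. As $\Var(f)=1$, distinguishing $W\ge m^{-1/2}$ from $W<m^{-1/2}$ gives $W\ge c(\log m)^2/m$. The claim now follows from~\eqref{spec}, because $1/m^2\le r\le4(m-k)/m^2$.\hfill\qedsymbol

\section{Proof of Lemma~\ref{key}}\label{appB}

We work in $k$ variables and drop the index $A$. Let $X'$ be an independent copy of $X$, and let $\E'$ denote expectation over $X'$ only. For $v\in(0,1]^k$, disintegrate the law of $X'$ as $\int\nu_{v,y}\,dy$, where $\nu_{v,y}$ is $|v|^{-1}$ times surface measure on $\{x'\in[0,1]^k:\langle v,x'\rangle=y\}$. Its total mass $\psi_v(y)$ is the density of $\langle v,X'\rangle$. Ties in the maximum have probability zero, so the density of $S=F_\Pi(X)$ given $\Pi$ is
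\begin{equation}\label{dens}
f_\Pi(s)=\sum_j\nu_{v_j,\,s-\xi_j}\bigl\{x':F_{\Pi\setminus j}(x')\le s\bigr\},
\end{equation}
where $\Pi\setminus j$ is $\Pi$ without its $j$th point. We have to bound $\E\log f_\Pi(S)=-h(S|\Pi)$ from above. Put
\[
a=e^{\Lambda(X)},\qquad b=e^{\Lambda(X')},\qquad d=\int\min\bigl\{e^{\langle v,X\rangle},e^{\langle v,X'\rangle}\bigr\}\,\mu(dv)\le\min\{a,b\}.
\]

\emph{Step 1: Conditioning on the maximizer.} Mecke's formula~\cite[Thm.~4.1]{LP} states that, for measurable $\varphi\ge0$,
\[
\E\sum_j\varphi(\xi_j,v_j,\Pi\setminus j)=\iint\E\,\varphi(\xi,v,\Pi)\,e^{-\xi}\,d\xi\,\mu(dv).
\]
Let $V^*$ be the slope of the point that attains the maximum at $X$, and let $\Pi'$ be the rest of the process. The formula shows that, given $X$, the pair $(S,V^*)$ has law
\[
e^{-s+\langle v,X\rangle}\exp(-ae^{-s})\,ds\,\mu(dv).
\]
It also shows that, given $(X,S,V^*)$, the process $\Pi'$ is Poisson, with the original intensity restricted to $\{\xi+\langle v,X\rangle\le S\}$. In particular, $T=ae^{-S}$ is a standard exponential variable independent of $(X,V^*)$. For fixed $x'$, the conditional probability that $F_{\Pi'}(x')\le S$ is
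\[
\exp\Bigl(-e^{-S}\int\bigl(e^{\langle v,x'\rangle}-e^{\langle v,X\rangle}\bigr)_+\,\mu(dv)\Bigr),
\]
which equals $e^{-(b-d)T/a}$ at $x'=X'$.

In~\eqref{dens} at $s=S$, the maximizing point contributes at most $\psi=\psi_{V^*}(\langle V^*,X\rangle)$. For the other points, replace $F_{\Pi\setminus j}$ by the smaller function $F_{\Pi'\setminus j}$, apply Mecke's formula to $\Pi'$, and drop the restriction on the point of integration. The substitution $\xi=S-\langle v,x'\rangle$ then gives
\begin{equation}\label{palm}
\E\{f_\Pi(S)\,|\,X,S,V^*\}\le\psi+\E'\Bigl\{\frac{bT}a\,e^{-(b-d)T/a}\Bigr\}.
\end{equation}

\emph{Step 2: Comparison with the Gumbel entropy.} We have $h(\Gamma)=-\E\log(Te^{-T})$. Apply Jensen's inequality conditionally, and split~\eqref{palm} according to whether $d\le b/2$. This yields $h(\Gamma)-h(S|\Pi)\le\E\log(y+z)$, where
\[
y=e^T\,\E'\Bigl\{\frac ba\,e^{-(b-d)T/a}\,1_{d\le b/2}\Bigr\},\qquad z=e^T\Bigl(2\,\E'\Bigl\{\frac da\Bigr\}+\frac\psi T\Bigr).
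\]
For $y,z\ge0$ one has $\log(y+z)\le y-1+2\sqrt z$. Indeed, the left side is at most $y+z-1$, which suffices for $z\le1$, and it is at most $y+\log z\le y+2\sqrt z-2$ for $z>1$.

By symmetry, $\E\{d/a\}$ and $\E\{d/b\}$ have a common value $\delta$. Integrating first over $T$,
\[
\E y=\E\Bigl\{\frac b{b-d}\,1_{d\le b/2}\Bigr\}\le1+2\delta,\qquad
\E\sqrt z\le2\sqrt{2\delta}+\sqrt{2\pi}\;\E\sqrt\psi .
\]
Consequently
\begin{equation}\label{loss}
h(\Gamma)-h(S|\Pi)\le2\delta+4\sqrt{2\delta}+2\sqrt{2\pi}\;\E\sqrt\psi .
\end{equation}

\emph{Step 3: Reduction to one coordinate.} Put $M(x)=\E e^{xV_1}$ and
\[
\theta=\E\,\frac{M\bigl((X_1+X_1')/2\bigr)}{M(X_1)} .
\]
A minimum is at most a geometric mean, so $\delta\le\theta^k$.

Next, $e^{u/2}\psi_v(u)/\E e^{\langle v,X'\rangle/2}$ is the density at $u$ of $\langle v,X''\rangle$, where the $X_i''$ are independent with densities proportional to $e^{v_ix/2}$ on $[0,1]$. Those densities are at most $2$. The density of $\langle v,X''\rangle$ is therefore at most $2/\|v\|_\infty$, and
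\[
\psi\le\frac2{\|V^*\|_\infty}\;\E'e^{\langle V^*,X'-X\rangle/2}.
\]
Given $X$, the law of $V^*$ is $a^{-1}e^{\langle v,X\rangle}\mu(dv)$, so the last factor has mean $\theta^k$. Since $X_i\ge0$, the $V_i^*$ are, given $X$, independent and stochastically larger than the $V_i$. Hence $\P(\|V^*\|_\infty\le t)\le t^{kp}\le t^2$ on $[0,1]$, and $\E\|V^*\|_\infty^{-1}\le2$. The Cauchy--Schwarz inequality gives $\E\sqrt\psi\le2\theta^{k/2}$.

\emph{Step 4: The bound on $\theta$.} We have $\E V_1^2=p/(2+p)\ge p/3$, and $1\le M\le1+2p\le3$ on $[0,1]$. For $x,x'\in[0,1]$,
\[
\frac{M(x)+M(x')}2-M\Bigl(\frac{x+x'}2\Bigr)=\frac12\,\E\bigl(e^{xV_1/2}-e^{x'V_1/2}\bigr)^2\ge\frac p{24}(x-x')^2 .
\]
By symmetry,
\[
\E\frac{M(X_1')}{M(X_1)}=1+\E\frac{(M(X_1)-M(X_1'))^2}{2M(X_1)M(X_1')}\le1+2p^2 .
\]
Since $\E(X_1-X_1')^2=1/6$ and $p\le10^{-3}$, we get $\theta\le1+p^2-p/432\le e^{-p/1000}$. The right side of~\eqref{loss} is thus at most $(2+4\sqrt2+4\sqrt{2\pi})\,\theta^{k/2}\le18\,e^{-kp/2000}$.\hfill\qedsymbol

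\end{document}
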